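\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\Cost}{\mathtt{Cost}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Sampling and Searching: Two Sharp Query Thresholds for
Learning-Augmented $k$-Median at Small Error Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning-augmented Euclidean $k$-median, the $n$ input points come with predicted
labels of error rate $\alpha$. The Sample-and-Search algorithm of Cheng, Song, Mo and Ding
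has ratio $1+(6+\epsilon)\alpha+O(\alpha^2)$. It evaluates $O(n\log k)$ distances and
returns linear combinations of input points. We determine how far algorithms of this kind
can lower the coefficient of $\alpha$ in high dimensions. Fix a target ratio
$1+\kappa\alpha$ and a sufficiently small $\alpha$, and let $n\ge k\log^2k$. The number of
distance queries needed is $\tilde O(k)$ for $\kappa>2$, $\tilde\Theta(k^2)$ for
$1<\kappa<2$, and $\tilde\Theta(nk)$ for $0<\kappa<1$. The lower bounds are unconditional.
The first upper bound is achieved in time $\tilde O(kd)$. The other two use time
exponential in $k$, and the middle one bounds the expected cost given that sampling
succeeds. The threshold $2$ is also a barrier for algorithms that read coordinates: for
small $\alpha$, an almost-linear-time algorithm with $\kappa<2$ would solve Valiant's light
bulb problem in almost-linear time.
\end{abstract}

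\section{Introduction}

The Euclidean $k$-median problem asks for $k$ centers that minimize the total distance from
the input points to their nearest centers. In high dimensions it is NP-hard to approximate
within some constant factor. This motivates algorithms that use side information.

\textbf{Learning-augmented algorithms.}
Ergun et al.~\cite{EFSWZ} assume that a predictor supplies a partition that agrees with an
optimal one up to an $\alpha$ fraction of every cluster. Nguyen, Chaturvedi and
Nguyen~\cite{NCN} obtained the ratio $1+7\alpha+O(\alpha^2)$ in near-linear time. Huang et
al.~\cite{HFH} lowered the coefficient to $6+\epsilon$, in time exponential in the
dimension $d$. Cheng et al.~\cite{CSMD} reached the same ratio in time $O(nd\log k)$, for
fixed $\alpha$ and $\epsilon$, by searching the span of a small sample from each predicted
cluster. The best published ratio we know is $1+4\alpha/(1-2\alpha)$. Barak, Gupta and
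Talgam-Cohen~\cite{BGT} and Fan and Shin~\cite{FS} prove it for the plain geometric median
of a corrupted cluster.

Cheng et al.\ ask whether their ratio can be improved at little extra running time. To
settle such a question one needs lower bounds. These must also cover algorithms that, unlike
those above, compare points from different predicted clusters in order to repair the labels.
We therefore ask: \emph{how much work does each value of the coefficient of $\alpha$
require?}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Ratio & Distance queries & Time\\
\midrule
Nguyen et al.~\cite{NCN} & $1+7\alpha+O(\alpha^2)$ & -- & $\tilde O(nd)$\\
Cheng et al.~\cite{CSMD} & $1+(6+\epsilon)\alpha+O(\alpha^2)$ & $O(n\log k)$ & $O(nd\log k)$\\
Plain median~\cite{BGT,FS} & $1+4\alpha+O(\alpha^2)$ & -- & $k$ geometric medians\\
\midrule
Theorem~\ref{thm:upper} & $1+2\alpha+O(\alpha^{3/2})$ & $\tilde O(k)$ & $\tilde O(kd)$\\
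Theorems~\ref{thm:query}, \ref{thm:bulb} & $1+\kappa\alpha$, $\kappa<2$ & $\Omega(k^2)$ & light-bulb-hard\\
Theorem~\ref{thm:upper} & $1+\alpha+O(\alpha^{3/2})$, expected & $\tilde O(k^2)$ & exponential in $k$\\
Theorem~\ref{thm:query} & $1+\kappa\alpha$, $\kappa<1$ & $\Omega(nk)$ & --\\
Theorem~\ref{thm:upper} & $1+O(\alpha^2)$ & $\tilde O(nk)$ & exponential in $k$\\
\bottomrule
\end{tabular}
\caption{Upper and lower bounds for a sufficiently small constant $\alpha$ and
$n\ge k\log^2k$.}
\label{tab}
\end{table}

\textbf{Our key ideas and main contributions.}
Consider a cluster with half of its points at each end of a segment. Every point of the
segment is a median, so a few distant points decide where the center belongs. Whether such a
point pulls on this center depends on whether some other center is slightly nearer to it.
False positives and false negatives can each hide a pull worth $\alpha\cdot\OPT$. A false
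positive lies in the predicted cluster, so it can be sampled and then tested against $k$
centers. A false negative may lie anywhere among the $n$ points. Over all clusters, these two
searches cost about $k^2$ and $nk$ queries, which explains the two thresholds.

Our results, summarized in Table~\ref{tab}, hold for sufficiently small constant $\alpha$.
\begin{itemize}
\item We consider algorithms that query distances and output linear combinations of input
points. In dimension $O(k)$ and for $n\ge k\log^2 k$, a coefficient below $2$ requires
$\Omega(k^2)$ queries, and a coefficient below $1$ requires $\Omega(nk)$ queries
(Theorem~\ref{thm:query}).
\item Both thresholds are exact, and both bounds are tight up to logarithmic factors
(Theorem~\ref{thm:upper}). Between the thresholds, our upper bound is on the expected cost.
\item For unrestricted algorithms, a coefficient below $2$ is at least as hard as the light
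bulb problem, already in dimension $O(\log^2n)$ (Theorem~\ref{thm:bulb}).
\end{itemize}
In particular, within the query budget of Sample-and-Search, the coefficient $6$ can be
lowered to $2$ and no further.

\subsection{Preliminaries}

\textbf{Notations.}
The input $X$ is an indexed multiset of $n$ points of $\mathbb R^d$. For a list $C$ of
centers, let $\dist(x,C)=\min_{c\in C}\|x-c\|$ and $\Cost(P,C)=\sum_{x\in P}\dist(x,C)$.
The least cost of $k$ centers on $X$ is $\OPT$. We write $a_+=\max(a,0)$. The notation
$\tilde O$ hides polylogarithmic factors, which in our own bounds depend only on $k$.

\begin{definition}[learning-augmented $k$-median~\cite{NCN,CSMD}]
An instance is $X$ together with a partition into nonempty predicted clusters
$\tilde X_1,\dots,\tilde X_k$. It is \emph{valid} if some optimal clustering
$X_1^*,\dots,X_k^*$ satisfies $|T_i|\ge(1-\alpha)\max(|\tilde X_i|,|X_i^*|)$ for all $i$,
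where $T_i=\tilde X_i\cap X_i^*$.
\end{definition}

For validity it suffices that $\tilde X_i\setminus T_i$ and $X_i^*\setminus T_i$ each have
at most $\alpha|T_i|$ points.

\begin{definition}[ratio]\label{def:ratio}
A randomized algorithm that outputs $k$ centers $C$ has \emph{ratio} $R$ if, on every valid
instance, there is an event $\mathcal E$ of probability at least $2/3$ with
$\E[\Cost(X,C)\mid\mathcal E]\le R\cdot\OPT$. It has \emph{strong ratio} $R$ if, on every
valid instance, $\Cost(X,C)\le R\cdot\OPT$ with probability at least $2/3$.
\end{definition}

Our lower bounds use the first notion. They therefore cover guarantees in probability, such
as that of~\cite{CSMD}, as well as guarantees in expectation.

\begin{definition}[distance-query algorithm]
The algorithm is given $n$, $k$, $\alpha$ and all predicted labels. It adaptively queries
pairs of distinct indices, and learns the distance between the two points and their norms.
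It outputs each center as a vector of coefficients of a linear combination of the input
points. Its complexity is its worst-case number of queries.
\end{definition}

Thus a query reveals an inner product and two norms, as in kernel clustering~\cite{FWY}.
Sample-and-Search is a distance-query algorithm. Its grids, and the distances from the points
of $\tilde X_i$ to the grid points, can be computed from the inner products between
$\tilde X_i$ and the $O(\log k)$ points sampled from it.

We use von Neumann's minimax theorem, the Chernoff bound, and two other standard facts.

\begin{proposition}\label{prop:proj}
If $y$ is the point of a closed convex set nearest to $o$, then every $x$ in the set
satisfies $\|x-o\|^2\ge\|x-y\|^2+\|y-o\|^2$.
\end{proposition}

\begin{proposition}[Hoeffding]\label{prop:hoeff}
The average of $s$ independent random variables, each in an interval of length $b$, deviates
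from its mean by more than $\epsilon b$ with probability at most $2e^{-2\epsilon^2s}$.
\end{proposition}

\textbf{The light bulb problem.}
We use the two-list form of this problem of L.~Valiant~\cite{LV}. The input consists of
vectors $a_1,\dots,a_K,b_1,\dots,b_K$ with uniformly random $\pm1$ entries. All entries are
independent, except that for one unknown pair $(a_{r^*},b_{l^*})$ the two entries in each
coordinate have correlation $\rho$. The task is to find this pair. G.~Valiant~\cite{GV} gave
the first subquadratic exponent that is independent of $\rho$. For small constant $\rho$, the
best published exponent we know is $2\omega/3$~\cite{KKK,Alman}, where $\omega$ is the
exponent of matrix multiplication. This is at least $4/3$.

\subsection{Other related work}

\textbf{Lower bounds with predictions.}
Ergun et al.~\cite{EFSWZ} and Fan and Shin~\cite{FS} give conditional lower bounds on the
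number of calls to the predictor. Here all predicted labels are free. Barak et
al.~\cite{BGT} use a two-point cluster to show that their analysis of the geometric median
is tight. The same cluster is the starting point of our construction.

\textbf{Lower bounds without predictions.}
Constant-factor metric $k$-median requires $\Omega(nk)$ time~\cite{MP}. Fern\'andez,
Woodruff and Yasuda~\cite{FWY} prove an $\Omega(nk/\epsilon)$ query bound for outputting a
$(1+\epsilon)$-approximate kernel $k$-means partition. We borrow their use of random copies
of basis vectors. Hidden matchings are used for $\Omega(k^2)$ bounds by Bateni et
al.~\cite{BDJW}. These results do not carry over to our setting, in which $\tilde O(k)$
queries already give ratio $1+O(\alpha)$.

\section{Our Hard Instances And Theoretical Analysis}

All three lower bounds use one geometric construction. Section~\ref{sec:constr} describes it
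and states the theorems. Sections~\ref{sec:query} and~\ref{sec:bulb} prove them.

\subsection{Our Proposed Construction And Main Theorems}\label{sec:constr}

Fix $q\in\{1,2\}$, $\kappa\in[0,q)$ and $\rho\in(0,1]$. Set
\[
\eta=\frac{1-\kappa/q}{100},\quad \lambda=\frac{\eta\rho}{2},\quad
\theta=\frac{\lambda^2}{5},\quad \tau=\frac{\lambda^2}{100},\quad
L=\frac{\lambda^4}{1000},\quad \nu=\sqrt{1+\lambda^2+\eta^2}.
\]
Let $0<\alpha\le\alpha_0:=\eta L/8$, and let $m$ be the least even integer with
$m\ge1/\alpha$. Then $mL\ge8/\eta$, $\alpha m\le1+2\alpha$ and $1\le\nu\le1.001$.

The construction uses unit vectors $u_i\in U$, $v_i\in V$ and $x_p,y_l\in W$, where $U,V,W$
are mutually orthogonal subspaces. It also uses orthonormal vectors $e_j$ that are orthogonal
to all three subspaces. There are $k=5K+J$ \emph{anchors}, of three kinds. Each anchor has at
least $m$ \emph{resident} points, all within distance $L$ of it.
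\begin{enumerate}
\item \textbf{Cores.} For $i\in[K]$, the anchor $\lambda v_i$ has $m/2$ residents at each of
the two points $\lambda v_i\pm Lu_i$.
\item \textbf{Magnets.} For $l\in[4K]$, the anchor $\lambda y_l$ has $m$ residents located at
it.
\item \textbf{Depots.} For $j\in[J]$, the anchor $\nu e_j$ has at least $m$ residents located
at it.
\end{enumerate}
The remaining points are \emph{probes}. Core $i$ has at most four probes, each of the form
\[
p=\varepsilon_pu_i+\lambda v_i+\eta x_p,\qquad \varepsilon_p\in\{+1,-1\}.
\]
Every probe has norm $\nu$. A probe is either \emph{free} or \emph{captured} by one magnet,
and no magnet captures two probes. We require the following condition.
\begin{quote}
(G) If magnet $l$ captures $p$, then $\ip{x_p}{y_l}\ge\rho-\tau$. Every other pair from the
list of all $u_i,v_i,x_p,y_l$ has inner product at most $\tau$ in absolute value.
\end{quote}
The \emph{home} of a free probe is its core, and the home of a captured probe is its magnet.
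For an anchor $a$, let $X_a$ consist of its residents and the probes whose home is $a$.
Predicted labels are named after the anchors and are specified in the proofs.

\begin{theorem}\label{thm:query}
Let $q\in\{1,2\}$ and $0\le\kappa<q$. Fix $\alpha\in(0,\alpha_0]$, with $\alpha_0$ as above
for $\rho=1$, and let $k$ be sufficiently large. A distance-query algorithm with ratio
$1+\kappa\alpha$ needs
\begin{enumerate}
\item[(i)] $\Omega(k^2)$ queries if $q=2$ and $n\ge2k/\alpha$;
\item[(ii)] $\Omega(\alpha nk)$ queries if $q=1$ and $n\ge k\log^2k$.
\end{enumerate}
The hidden constants depend only on $\kappa$. The hard instances have dimension $O(k)$.
\end{theorem}

\begin{theorem}\label{thm:bulb}
Let $0\le\kappa<2$, $\rho\in(0,1)$ and $\gamma\ge0$. Fix $\alpha\in(0,\alpha_0]$, with
$\alpha_0$ as above for $q=2$. Suppose that an algorithm, which may read coordinates and
output arbitrary centers, has ratio $1+\kappa\alpha$ and runs in time $n^{1+\gamma}d^{O(1)}$
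for all $k$. Then the light bulb problem with correlation $\rho$ and $O(\log^2K)$ coordinates
can be solved with probability $1-o(1)$ in time $K^{1+\gamma}\log^{O(1)}K$.
\end{theorem}

Arithmetic operations have unit cost. On any input, valid or not, we stop an algorithm when
it exceeds its budget and let it output arbitrary centers.

\subsection{Proof of Theorem~\ref{thm:query}}\label{sec:query}

The proof has three steps. Lemma~\ref{lem:geom} identifies the optimum and bounds the excess
cost of arbitrary centers. Lemma~\ref{lem:adv} deduces that a good algorithm must predict in
which direction the cores are pulled. Two coupling arguments then show that this takes many
queries.

Put $\sigma_i=\sigma\in\{\pm1\}$ if core $i$ has exactly $q$ free probes and all of them have
$\varepsilon_p=\sigma$. Otherwise put $\sigma_i=0$. For a list $C$ of $k$ centers, define the
\emph{reading} $t_i\in[-1,1]$ as follows. Take the first $c\in C$ whose projection onto $V$
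is within $\theta$ of $\lambda v_i$, and let $t_i$ be $\ip c{u_i}/L$ clipped to $[-1,1]$. If
there is no such center, let $t_i=0$. The readings depend only on the projections of the
centers onto $U\oplus V$.

\begin{lemma}\label{lem:geom}
Under (G), the sets $X_a$ form an optimal clustering, and $\OPT\le(1+\eta)KmL$. Every list
$C$ of $k$ centers satisfies
\[
\Cost(X,C)-\OPT\ \ge\ qL\sum_{i=1}^K\bigl(|\sigma_i|-\sigma_it_i-3\eta\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: distances from a probe.}
Distinct anchors are at distance at least $\lambda\ge1000\theta$. For a probe $p$ and an
anchor $a$ we have $\|p-a\|^2-\nu^2=\|a\|^2-2\ip pa$. This equals $-\lambda^2$ for the core
of $p$. It is at most $\lambda^2-2\eta\lambda(\rho-\tau)\le-2\lambda^2$ for a magnet that
captures $p$. It is nonnegative for every other anchor. Hence, if $a$ is the home of $p$ and
$a'$ is another anchor,
\begin{equation}\label{eq:margin}
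\min(\nu,\|p-a'\|)\ \ge\ \sqrt{\|p-a\|^2+\lambda^2}\ \ge\ \|p-a\|+\frac{\lambda^2}{2\nu}
\ \ge\ \|p-a\|+0.49\lambda^2 .
\end{equation}

Say that a point $z$ \emph{attracts} $p$ if $\|p-z\|\le\nu-\lambda^2/4$. In that case
$\ip pz>0$, and the distance from $p$ to the line $\mathbb Rz$ is at most $\nu-\lambda^2/4$.
So $\ip p{z/\|z\|}\ge\lambda/2$. Probes of different cores have inner product at most
$2\tau$. If $z$ attracts $w$ probes of different cores, then the squared norm of their sum is
at least $w^2\lambda^2/4$ and at most $2w+2\tau w^2$. This gives $w\le9/\lambda^2$. Hence no
point attracts more than $36/\lambda^2$ probes.

\emph{Step 2: leaving an anchor without a center does not pay.}
Let $b$ be the number of anchors with no center within distance $\theta$. Call a center
\emph{stray} if it is not within $\theta$ of any anchor. There are $k$ centers and $k$
anchors, so at most $b$ centers are stray, and at most $b$ anchors have two or more centers
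within $\theta$. A stray center $z$ \emph{spoils} an anchor $a$ if
\begin{itemize}
\item $\|z-a\|\le2\theta$, or
\item $a$ is a core and the projection of $z$ onto $V$ is within $\theta$ of $a$, or
\item $z$ attracts a probe of $X_a$.
\end{itemize}
An anchor $a$ is \emph{good} if it is not spoiled and exactly one center $c_a$ lies within
$\theta$ of it. By Step 1, the number $b'$ of anchors that are not good satisfies
$b'\le b(4+36/\lambda^2)\le37b/\lambda^2$.

If $a$ is good, then $c_a$ is the nearest center for every point of $X_a$. A resident is
within $\theta+L$ of $c_a$ and at distance at least $2\theta-L>\theta+L$ from all other
centers. By \eqref{eq:margin}, a probe of $X_a$ is nearer to $c_a$ than to any center within
$\theta$ of another anchor. It is also within $\nu-\lambda^2/4$ of $c_a$, and so nearer to
$c_a$ than to any stray center.

The residents of the $b$ anchors without a center cost at least
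$bm(\theta-L)\ge0.19\,bm\lambda^2\ge3mLb'$. Let $\OPT_a=\min_c\Cost(X_a,c)$. Taking $c=a$
shows that $\OPT_a\le mL+8\le2mL$ and that $\sum_a\OPT_a\le K(mL+8)\le(1+\eta)KmL$.
Therefore
\begin{equation}\label{eq:decomp}
\Cost(X,C)\ \ge\ \sum_a\OPT_a+\sum_{a\text{ good}}\bigl(\Cost(X_a,c_a)-\OPT_a\bigr)+mLb'.
\end{equation}
This holds for every $C$, so $\OPT=\sum_a\OPT_a$ and the sets $X_a$ are optimal.

\emph{Step 3: the loss at one core.}
It remains to show that a core $a=\lambda v_i$ with $\sigma=\sigma_i\ne0$ contributes at
least $qL(1-\sigma t_i-3\eta)$ to the last two terms of \eqref{eq:decomp}. If $a$ is not
good, it contributes $mL\ge4L$, which suffices.

Let $a$ be good. The projection onto $V$ of every other anchor is at distance at least
$\lambda$ from $a$, so $t=t_i$ is read from $c_a$. Thus $a+tLu_i$ is the point of the segment
$[a-Lu_i,a+Lu_i]$ nearest to $c_a$. Let $h$ be its distance from $c_a$. By
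Proposition~\ref{prop:proj}, Minkowski's inequality and Cauchy--Schwarz, the residents cost
at least
\[
\frac m2\sum_{\pm}\sqrt{(1\pm t)^2L^2+h^2}\ \ge\ m\sqrt{L^2+h^2}\ \ge\ L\sqrt{m^2-4}+2h
\ \ge\ mL-\eta L+2h .
\]
Each of the $q$ free probes costs at least $g(t)-h$, where
$g(t)=\sqrt{(1-\sigma tL)^2+\eta^2}$. The center $a+\sigma Lu_i$ shows that
$\OPT_a\le mL+qg(\sigma)$. The derivative of $\sqrt{w^2+\eta^2}$ is at least $1-\eta$ for
$w\ge1/2$, so $g(t)-g(\sigma)\ge(1-\eta)L(1-\sigma t)$. Since $q\le2$, we obtain
\[
\Cost(X_a,c_a)-\OPT_a\ \ge\ qL(1-\eta)(1-\sigma t)-\eta L\ \ge\ qL(1-\sigma t-3\eta).
\qedhere
\]
\end{proof}

An algorithm may fail with probability $1/3$, so we measure its advantage by a second moment.
For the readings of its output, define
\[
\psi_i=t_i\cdot\frac1K\sum_{i'\ne i}\sigma_{i'}t_{i'}\ \in[-1,1].
\]

\begin{lemma}\label{lem:adv}
Consider a random instance of the above form that, with probability $1-o(1)$ as $K\to\infty$,
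satisfies (G), is valid, and has $\sum_i|\sigma_i|\ge(1-2\eta)K$. For large $K$, every
algorithm with ratio $1+\kappa\alpha$ satisfies
$\frac1K\sum_i\E[\sigma_i\psi_i]\ge\eta^2$.
\end{lemma}

\begin{proof}
Let $Z=\frac1K\sum_i\sigma_it_i$. Fix an instance with the three properties, and let
$\mathcal E$ be as in Definition~\ref{def:ratio}. By Lemma~\ref{lem:geom},
\[
qLK\bigl(1-5\eta-\E[Z\mid\mathcal E]\bigr)\ \le\ \kappa\alpha(1+\eta)KmL\ \le\
\kappa(1+3\eta)KL .
\]
Hence $\E[Z\mid\mathcal E]\ge1-\kappa/q-8\eta=92\eta$, and
$\E[Z^2]\ge\frac23(92\eta)^2$ on this instance. Now average over the instance and use
$Z^2\le\frac1K\sum_i\sigma_i\psi_i+\frac1K$.
\end{proof}

In both parts of Theorem~\ref{thm:query} we take $K=\lfloor k/6\rfloor$ and $J=k-5K\ge K$.
The vectors $u_i$, $v_i$, $y_l$, and $x_p$ for free probes $p$, are distinct fixed basis
vectors. A probe captured by magnet $l$ has $x_p=y_l$. So (G) holds with $\rho=1$, in
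dimension $O(k)$. Let $Q$ be the complexity of the algorithm.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:query}(i)}]
Every resident carries the label of its anchor. Core $i$ has four probes $A^\pm,B^\pm$, where
the superscript is $\varepsilon_p$. The probes $A^\pm$ carry the label of core $i$. The
probes $B^+$ and $B^-$ carry the labels of magnets $2i-1$ and $2i$. Since
$n\ge2k/\alpha\ge mk+4K$, we can add residents to a depot to reach exactly $n$ points.

Each core independently draws a state $s_i$, which specifies its free probes:
\begin{center}
\begin{tabular}{lccccc}
\toprule
state $j$ & 1&2&3&4&5\\
\midrule
free probes & $A^-,B^-$ & $A^+,A^-,B^-$ & $A^+,B^-$ & $A^+$ & $A^+,B^+$\\
$\sigma_i$ & $-1$&$0$&$0$&$0$&$+1$\\
probability $\pi_j$ & $(1-\eta)/2$&$\eta/3$&$\eta/3$&$\eta/3$&$(1-\eta)/2$\\
\bottomrule
\end{tabular}
\end{center}
There are at most $3K$ captured probes. They are assigned to the $4K$ magnets by a uniformly
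random injection.

In every state, at most one $A$-probe is captured and at most one $B$-probe is free. So every
cluster has at most one false positive and at most one false negative. As $\alpha m\ge1$, the
instance is valid. The purpose of states $2$, $3$ and $4$ is to connect state $1$ to state
$5$ through valid instances, changing one probe at a time.

By Proposition~\ref{prop:hoeff}, Lemma~\ref{lem:adv} applies. Let
$\mu_j=\frac1K\sum_i\E[\psi_i\mid s_i=j]$. The lemma gives $\pi_1(\mu_5-\mu_1)\ge\eta^2$.
Hence there are adjacent states $j,j'$, where $j'$ arises from $j$ by capturing one probe
$p$, such that
\begin{equation}\label{eq:gap}
|\mu_j-\mu_{j'}|\ \ge\ \eta^2/2 .
\end{equation}

Fix $i$ and draw an instance $I$ conditioned on $s_i=j$. Choose $l$ uniformly among the
unused magnets, of which there are at least $K$. Let $l$ capture the probe $p$ of core $i$.
The resulting instance $I'$ has the distribution conditioned on $s_i=j'$. The only answers
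that change are those between $p$ and the residents of $l$. Moreover, no point changes its
projection onto $U\oplus V$.

Run the algorithm on $I$ and $I'$ with the same coins. Unless the run on $I$ queries $p$ with
a resident of $l$, both runs output the same coefficients, and so they have the same readings
and the same $\psi_i$. Let $Q_i$ count the queries between a probe of core $i$ and a resident
of a magnet. The run on $I$ does not depend on $l$, so
\[
\bigl|\E[\psi_i\mid s_i=j]-\E[\psi_i\mid s_i=j']\bigr|\ \le\
\frac{2\,\E[Q_i\mid s_i=j]}{K}\ \le\ \frac{6\,\E[Q_i]}{\eta K}.
\]
Average over $i$ and use $\sum_iQ_i\le Q$. With \eqref{eq:gap}, this gives
$Q\ge\eta^3K^2/12$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:query}(ii)}]
Reserve $N=\lfloor\alpha n/10\rfloor$ indices, called \emph{slots}, and spread the depot
labels evenly over them. All other points are correctly labeled residents. Of these, $5Km$
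belong to the cores and magnets, and the rest are spread evenly over the depots. For large
$k$, each depot receives at least $n/(2J)$ of them.

Each core independently draws $\sigma_i=0$ with probability $\eta$, and each value $\pm1$
with probability $(1-\eta)/2$. If $\sigma_i=0$, the core has no probes. Otherwise it has two
probes $B^\pm$. The one of sign $\sigma_i$ is free and the other is captured. Independent
uniformly random injections assign the probes to slots and the captured probes to magnets.
Every other slot is \emph{ordinary}: it holds a resident of an independent, uniformly random
depot.

Cores and magnets have no false positive and at most one false negative. Since
$N/J=\Omega(\alpha\log^2k)$, the Chernoff bound shows that, with probability $1-o(1)$, every
depot has at most $2N/J\le\alpha n/(5J)$ errors of each kind. The instance is then valid, and
Lemma~\ref{lem:adv} applies. Suppose that $Q\le\xi^2NK$, where $\xi=\eta^3/21$.

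\emph{Few slots are exposed.}
Call an ordinary slot \emph{exposed} if it is queried with another point located at its
depot. Let $Y$ be the number of exposed slots. Fix a slot $h$. Condition on its being
ordinary, on the rest of the instance, and on the coins. Consider the run in which $h$
instead holds a vector of norm $\nu$ orthogonal to all other points. The first
$\lfloor\xi K\rfloor$ points queried with $h$ in this run do not depend on the depot of $h$.
With probability at least $1-\xi$, none of them is located at that depot. In that case $h$
can be exposed in the true run only by taking part in more than $\xi K$ queries. At most
$2Q/(\xi K)$ slots take part in that many. Hence
\[
\E[Y]\ \le\ \xi N+\frac{2Q}{\xi K}\ \le\ 3\xi N .
\]

\emph{The coupling.}
Fix $i$ and draw $I^0$ conditioned on $\sigma_i=0$. Choose two distinct ordinary slots
$h^+,h^-$ and an unused magnet $l$, uniformly at random. For $\sigma=\pm1$, form $I^\sigma$
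by writing $B^+$ into $h^+$ and $B^-$ into $h^-$, and letting $l$ capture the probe of sign
$-\sigma$. Then $I^\sigma$ has the distribution conditioned on $\sigma_i=\sigma$. The
instances $I^{+1}$ and $I^{-1}$ have the same projections onto $U\oplus V$.

All slots have norm $\nu$. So an answer on $I^{\pm1}$ differs from the answer on $I^0$ only
if the query pairs $h^+$ or $h^-$ with
\begin{enumerate}
\item[(a)] a point located at the same depot in $I^0$,
\item[(b)] a resident of core $i$, or
\item[(c)] a resident of magnet $l$, or the other chosen slot.
\end{enumerate}
If the run on $I^0$ makes no such query, then $\psi_i$ is the same on $I^{+1}$ and $I^{-1}$
for the same coins.

For large $k$ there are at least $N/2\ge K+1$ ordinary slots and at least $K$ unused magnets.
Let $Q_i$ count the queries between a slot and a resident of core $i$. Given the run on
$I^0$, the three cases have probability at most $4Y/N$, $4Q_i/N$ and $4Q/(NK)$. Therefore
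\[
\E[\sigma_i\psi_i]=\frac{1-\eta}{2}\,\E\bigl[\psi_i(I^{+1})-\psi_i(I^{-1})\bigr]
\le\frac4N\,\E\Bigl[Y+Q_i+\frac QK\Bigm|\sigma_i=0\Bigr]
\le\frac{4}{\eta N}\,\E\Bigl[Y+Q_i+\frac QK\Bigr].
\]
The average over $i$ is at most $\frac4\eta(3\xi+2\xi^2)\le20\xi/\eta<\eta^2$. This
contradicts Lemma~\ref{lem:adv}. Hence $Q>\xi^2NK=\Omega(\alpha nk)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bulb}}\label{sec:bulb}

We first realize the five-state distribution in polylogarithmic dimension. We then use the
gap \eqref{eq:gap} to detect which light bulb has a partner.

\begin{proof}
\emph{The distribution.}
Take the states, labels and random injection from the proof of Theorem~\ref{thm:query}(i),
with no depots. Thus $k=5K$ and $n=(5m+4)K=O(K)$.

Let $M=O(\log K)$ be a prime with $M\ge(\log_2K)/\tau$. Let $P_i$ be the polynomial over
$\mathbb F_M$ whose coefficients are the binary digits of $i$. Let $U$ and $V$ be copies of
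$\mathbb R^{M\times M}$. Let $u_i$ and $v_i$ be the normalized indicator vectors of the graph
of $P_i$ in these copies. Distinct polynomials agree in at most $\log_2K$ places, so the inner
products are at most $\tau$.

Let $W=\mathbb R^{d_0}$ with $d_0=\lceil10\tau^{-2}\ln K\rceil$. The vectors $y_l$, and $x_p$
for free $p$, are independent uniform sign vectors scaled to norm one. If $l$ captures $p$,
then $x_p$ is obtained from $y_l$ by flipping each sign independently with probability
$(1-\rho)/2$. Any two of these vectors are independent unless they form such a pair. By
Proposition~\ref{prop:hoeff}, (G) holds with probability $1-o(1)$. So Lemma~\ref{lem:adv}
applies, and \eqref{eq:gap} holds for one of the four adjacent pairs $(j,j')$. We try all
four pairs and analyze the correct one.

\emph{Computing the readings.}
Suppose that the projection of a center onto $V$ is within $\theta$ of $\lambda v_i$. In each
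of its $M$ rows, select a largest entry. A row in which this entry is off the graph of $P_i$
contributes at least $\lambda^2/(2M)$ to the squared distance. So there are at most
$2M\theta^2/\lambda^2<M/4$ such rows. Reed--Solomon decoding recovers $i$ in time $M^{O(1)}$.
We decode every center and then check the distance condition. This computes all $t_i$ and all
$\psi_i$ in time $K\log^{O(1)}K$.

\emph{One round of the reduction.}
Take a fresh block of $d_0$ coordinates of the light bulb vectors, scaled to norm one. Draw
independent \emph{nominal} states from $\pi$, and a uniformly random bijection
$\phi:[K]\to[K]$. Whenever core $\phi(r)$ has nominal state $j$, give its probe $p$ the vector
$x_p=a_r$. All other free probes get fresh vectors. The magnet vectors are $b_1,\dots,b_K$
together with $3K$ fresh vectors. The nominally captured probes get noisy copies of distinct
fresh magnet vectors. Finally, assign the $4K$ magnet vectors to the magnets in uniformly
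random order.

Run the algorithm on this instance. If core $\phi(r)$ has nominal state $j$, give $r$ the
score $\psi_{\phi(r)}$, computed from the nominal states. Otherwise give $r$ the score $0$.

The \emph{actual} states equal the nominal ones, with one exception. If core $\phi(r^*)$ is
nominally in state $j$, then its probe is captured by $b_{l^*}$, and its actual state is
$j'$. Given $\phi$ and the nominal states, the instance has exactly the above distribution
conditioned on the actual states. Hence the expected score of $r^*$ is $\pi_j\mu_{j'}$.

Now let $r\ne r^*$. Condition on $\phi(r)=i$ and on core $i$ having nominal state $j$. With
respect to the product distribution, the actual states of the other cores have density
$\frac1{K-1}\sum_{i'\ne i}w(s_{i'})$. Here $w(j)=0$, $w(j')=(\pi_j+\pi_{j'})/\pi_{j'}$, and
$w=1$ on the other states. The function $w$ has mean $1$ under $\pi$ and is at most $3/\eta$.
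So the density has variance $O(1/K)$, and the total variation distance is $O(K^{-1/2})$. Using
nominal instead of actual states changes $\psi_i$ by at most $1/K$. Hence the expected score
of $r$ is $\pi_j\mu_j+O(K^{-1/2})$.

\emph{Finding the pair.}
By \eqref{eq:gap}, $|\pi_j\mu_j-\pi_j\mu_{j'}|\ge\eta^3/6$. The rounds use disjoint
coordinates, so they are independent given $(r^*,l^*)$. By Proposition~\ref{prop:hoeff}, after
$O(\log K)$ rounds $r^*$ has the largest or the smallest total score with probability
$1-o(1)$. The four pairs $(j,j')$ thus yield at most eight candidates for $r^*$. Compare each
with every $b_l$ and return the pair with the largest inner product. With probability
$1-o(1)$ this is the planted pair. In total we used $O(\log^2K)$ coordinates and $O(\log K)$
calls, each with $n=O(K)$ and $d=O(\log^2K)$.
\end{proof}

\section{Our Matching Algorithm And Theoretical Analysis}

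\subsection{Our Proposed Algorithm And Main Theorem}

Like Sample-and-Search, Algorithm~\ref{alg} generates candidate centers from samples of each
predicted cluster. It differs in how it selects among them. It solves a zero-sum game in which
the opponent names the true centers, and is rewarded for the pull that undetected label errors
could exert. The parameter $q\in\{0,1,2\}$ is the number of kinds of error that stay
undetected. Write $n_i=|\tilde X_i|$ and $\beta=\alpha/(1-\alpha)$.

\begin{algorithm}[ht]
\caption{\textsc{Sample, Filter and Hedge}}\label{alg}
\begin{algorithmic}[1]
\STATE $s\leftarrow\lceil\alpha^{-4}\rceil$
\FOR{$i=1$ to $k$}
\STATE \textbf{Sample.} Repeat $O(\log k)$ times: draw $4s$ independent uniform points of
$\tilde X_i$, and add to $G_i$ every average of $s^2$ of them, with repetitions allowed.
\STATE \textbf{Filter.} Draw a fresh uniform sample $S_i$ of $O_\alpha(\log k)$ points of
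$\tilde X_i$. Let $\hat f_i(c)=\frac{n_i}{|S_i|}\Cost(S_i,c)$ and
$C_i=\{c\in G_i:\hat f_i(c)-\hat f_i(c')\le3\alpha n_i\|c-c'\|\text{ for all }c'\in G_i\}$.
\ENDFOR
\STATE Compute the function $F_q$ of Lemma~\ref{lem:est} on
$\mathcal C=C_1\times\dots\times C_k$.
\STATE \textbf{Hedge.} Let
$\Gamma(C,C')=F_q(C)-F_q(C')+q\beta\sum_in_i\|c_i-c_i'\|$. Find a distribution $\mathcal D$ on
$\mathcal C$ that minimizes $\max_{C'\in\mathcal C}\E_{C\sim\mathcal D}\,\Gamma(C,C')$.
\STATE \textbf{return} the mean of $\mathcal D$ if $q=2$, and a sample from $\mathcal D$
otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\alpha\le1/1000$, $k\ge2$ and $q\in\{0,1,2\}$. In every dimension,
Algorithm~\ref{alg} is a distance-query algorithm with ratio
\[
1+q\beta\,(1+19\sqrt\alpha)+10\alpha^2\ =\ 1+q\alpha+O(\alpha^{3/2}).
\]
It makes $O_\alpha(k\log^2k)$ queries for $q=2$, $O_\alpha(k^2\log^2k)$ queries for $q=1$, and
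$O_\alpha(nk\log k)$ queries for $q=0$. For $q\in\{0,2\}$ the ratio is strong. For $q=2$, given
coordinates and random access to the predicted clusters, the running time is
$O_\alpha(kd\log^{O(1)}k)$.
\end{theorem}

Together with Theorem~\ref{thm:query}, this gives the two thresholds.

\begin{corollary}
Fix $\kappa>0$ with $\kappa\notin\{1,2\}$, and then a sufficiently small $\alpha>0$. For large
$k$, $n\ge k\log^2k$ and unrestricted dimension, the distance-query complexity of ratio
$1+\kappa\alpha$ (Definition~\ref{def:ratio}) is $\tilde O(k)$ if $\kappa>2$,
$\tilde\Theta(k^2)$ if $1<\kappa<2$, and $\tilde\Theta(nk)$ if $\kappa<1$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:upper}}

Lemmas~\ref{lem:cand} and~\ref{lem:filter} show that one surviving candidate is very good and
that all survivors are near-optimal. Lemma~\ref{lem:flat} bounds the spread of near-optimal
centers, which bounds the value of the game. Lemma~\ref{lem:est} relates the game to the cost.

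Let $f_i(c)=\Cost(X_i^*,c)$, $\tilde f_i(c)=\Cost(\tilde X_i,c)$, $\OPT_i=\min_cf_i(c)$ and
$f(C)=\sum_if_i(c_i)$. Validity implies that $\tilde X_i\setminus T_i$ and
$X_i^*\setminus T_i$ each have at most $\beta|T_i|\le\beta n_i$ points, and that
$|X_i^*|\ge(1-\alpha)n_i$. By the triangle inequality, for all $c,c'$,
\begin{align}
\bigl|(f_i(c)-f_i(c'))-(\tilde f_i(c)-\tilde f_i(c'))\bigr|&\le2\beta n_i\|c-c'\|,
\label{eq:lip}\\
(1-\alpha)n_i\|c-c'\|&\le f_i(c)+f_i(c').\label{eq:tri}
\end{align}

The first lemma is a variant of the sampling lemma of B\u adoiu, Har-Peled and
Indyk~\cite{BHI} that also accounts for the missing points. Its proof uses the iteration of
Gilbert~\cite{Gil}.

\begin{lemma}\label{lem:cand}
With probability at least $0.9$, every $G_i$ contains a point $c$ with
$f_i(c)\le(1+4\alpha^2)\OPT_i$.
\end{lemma}

\begin{proof}
It suffices to show that one repetition succeeds with probability at least $1/4$. By Markov's
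inequality, at least $s$ of the $4s$ draws lie in $T=T_i$ with probability at least $1/2$.
Given this, the first $s$ of them, $x_1,\dots,x_s$, are independent and uniform on $T$. For the
analysis, add one more such point $x_{s+1}$.

Place the origin at a minimizer of $f_i$. Let $r=\Cost(T,0)/|T|$ and
$\Phi(z)=\Cost(T,z)/|T|+\beta\|z\|-r$. Then $0\le f_i(z)-\OPT_i\le|T|\,\Phi(z)$.

Let $z_1=x_1$, and let $z_{t+1}$ be the point of the segment $[z_t,x_{t+1}]$ nearest to the
origin. Put $\delta_t=\|z_t-z_{t+1}\|$. Proposition~\ref{prop:proj} gives
$\delta_t^2\le\|z_t\|^2-\|z_{t+1}\|^2$, so $\sum_{t\le s}\delta_t\le\sqrt s\,\|x_1\|$. Together
with Cauchy--Schwarz, it also gives
\[
\|x_{t+1}-z_t\|+\beta\|z_t\|\le(1+\beta)\delta_t+\|x_{t+1}-z_{t+1}\|+\beta\|z_{t+1}\|
\le(1+\beta)\delta_t+\sqrt{1+\beta^2}\,\|x_{t+1}\|.
\]
The point $x_{t+1}$ is independent of $z_t$. Taking expectations and averaging over $t\le s$,
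we get $\E\min_{t\le s}\Phi(z_t)\le\bigl((1+\beta)/\sqrt s+\beta^2/2\bigr)r$.

Each $z_t$ with $t\le s$ is a convex combination of $x_1,\dots,x_s$. Round its coefficients up
or down to multiples of $s^{-2}$, keeping their sum equal to one. This yields a point of $G_i$
within distance $s^{-2}\sum_{t\le s}\|x_t\|$ of $z_t$, and this bound has mean $r/s$. The
function $\Phi$ is $(1+\beta)$-Lipschitz. So the least value of $\Phi$ on the candidates of this
repetition has expectation at most
$\bigl((1+\beta)(\alpha^2+\alpha^4)+\beta^2/2\bigr)r\le2\alpha^2r$. By Markov's inequality it is
at most $4\alpha^2r$ with probability at least $1/2$. Finally, $|T|r\le\OPT_i$.
\end{proof}

We have $|G_i|=O_\alpha(\log k)$. By Proposition~\ref{prop:hoeff} and a union bound, with
probability at least $0.9$ the following holds for all $i$ and all $c,c'\in G_i$:
\begin{equation}\label{eq:hat}
\bigl|(\hat f_i(c)-\hat f_i(c'))-(\tilde f_i(c)-\tilde f_i(c'))\bigr|\le\alpha^2n_i\|c-c'\|.
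\end{equation}
From now on, assume \eqref{eq:hat} and the event of Lemma~\ref{lem:cand}. Let $c_i^\circ$
minimize $f_i$ over $G_i$, and let $D_i$ be the diameter of $C_i$.

\begin{lemma}\label{lem:filter}
We have $c_i^\circ\in C_i$. Every $c\in C_i$ satisfies $f_i(c)\le(1+13\alpha)\OPT_i$, and
$n_iD_i\le3\,\OPT_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:lip} and \eqref{eq:hat}, the differences of $f_i$ and of $\hat f_i$ on $G_i$ agree
up to $3\alpha n_i\|c-c'\|$. Hence $c_i^\circ$ passes the filter. For $c\in C_i$, the filter
condition and \eqref{eq:tri} give
\[
f_i(c)-f_i(c_i^\circ)\le6\alpha n_i\|c-c_i^\circ\|\le6\beta\bigl(f_i(c)+f_i(c_i^\circ)\bigr).
\]
So $f_i(c)\le\frac{1+6\beta}{1-6\beta}(1+4\alpha^2)\OPT_i\le(1+13\alpha)\OPT_i$. The bound on
$D_i$ follows from \eqref{eq:tri}.
\end{proof}

Two near-optimal medians can be at distance twice the average cost. The next lemma saves a
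factor of two on average, because near-optimal medians lie close to a line.

\begin{lemma}\label{lem:flat}
Let $P$ be a finite multiset, $r=\min_c\Cost(P,c)/|P|$ and $\epsilon\in[0,1]$. Let $y,y'$ be
independent samples from a finitely supported distribution on points of cost at most
$(1+\epsilon)r|P|$. Then $\E\|y-y'\|\le(1+5\sqrt\epsilon)r$.
\end{lemma}

\begin{proof}
Let $g=\E y$. For $x\in P$, let $w_x$ be a unit vector with $x-g=\|x-g\|w_x$, and let $\Pi_x$ be
the projection orthogonal to $w_x$. Then
\[
\|\Pi_x(y-g)\|^2=\|x-y\|^2-\ip{x-y}{w_x}^2\le2\|x-y\|\bigl(\|x-y\|-\ip{x-y}{w_x}\bigr).
\]
Let $x$ be uniform on $P$ and independent of $y$. We have $\E\|x-y\|\le(1+\epsilon)r$ and
$\E\ip{x-y}{w_x}=\E\|x-g\|\ge r$. By Cauchy--Schwarz,
$\E\|\Pi_x(y-g)\|\le\sqrt{2(1+\epsilon)\epsilon}\,r\le2\sqrt\epsilon\,r$. Fix an $x$ for which
this bound holds in expectation over $y$.

By the triangle inequality, the support has diameter at most $2(1+\epsilon)r$. So
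$\ip y{w_x}$ lies in an interval of this length. If $H$ is its distribution function, then
$\E|\ip{y-y'}{w_x}|=\int2H(1-H)\le(1+\epsilon)r$. Adding the two orthogonal components gives
$\E\|y-y'\|\le(1+\epsilon+4\sqrt\epsilon)r$.
\end{proof}

\begin{lemma}\label{lem:est}
For each $q\in\{0,1,2\}$, one can compute, within the query bound of Theorem~\ref{thm:upper}, a
function $F_q$ on $\mathcal C$ such that with probability at least $0.9$,
\begin{equation}\label{eq:star}
\Cost(X,C)-f(C')\le\Gamma(C,C')+6\alpha^2\OPT\qquad\text{for all }C,C'\in\mathcal C.
\end{equation}
For $q=2$ this holds even with $f(C)$ in place of $\Cost(X,C)$.
\end{lemma}

\begin{proof}
The points of $G_i$ are convex combinations of $O_\alpha(\log k)$ sampled points. We query all
pairs of these. The distances from any input point to all of $G_i$ then cost
$O_\alpha(\log k)$ further queries. So sampling and filtering use $O_\alpha(k\log^2k)$ queries.
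Note also that $\Cost(X,C)\le f(C)$ for every $C$.

For $q=0$, take $F_0(C)=\Cost(X,C)$. This uses $O_\alpha(nk\log k)$ queries, and
\eqref{eq:star} is immediate.

For $q=2$, take $F_2(C)=\sum_i\hat f_i(c_i)$, which needs no further queries. The claim follows
from \eqref{eq:lip}, \eqref{eq:hat} and $\sum_in_iD_i\le3\,\OPT$.

Let $q=1$. For $x\in\tilde X_i$, define
\[
\ell_x=\dist(x,C_i),\qquad \varphi_x(C)=(\dist(x,C)-\ell_x)_+\in[0,D_i],
\]
and let $F(C)=\sum_{x\in X}\varphi_x(C)$. For $x\in X_j^*$, define
$H_x(C)=(\ell_x-\|x-c_j\|)_+$. Since $\dist(x,C)\le\|x-c_j\|$ for every $C$, we have
\[
\dist(x,C)-\ell_x\le\varphi_x(C)-H_x(C),\qquad
\|x-c_j'\|-\ell_x\ge\varphi_x(C')-H_x(C').
\]
If $x\in T_j$, then $H_x$ vanishes on $\mathcal C$. There are at most $\beta n_j$ other points in
$X_j^*$, and each satisfies $H_x(C')-H_x(C)\le\|c_j-c_j'\|$. Subtracting the two inequalities
and summing over $x$ gives
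\[
\Cost(X,C)-f(C')\le F(C)-F(C')+\beta\sum_jn_j\|c_j-c_j'\|.
\]

It remains to estimate $F$. Let $\Lambda=\sum_in_iD_i\le3\,\OPT$. If $\Lambda=0$, then $F=0$ and
we take $F_1=0$. Otherwise draw a point, giving each $x\in\tilde X_i$ probability
$D_i/\Lambda$. The value $\Lambda\varphi_x(C)/D_i$ lies in $[0,\Lambda]$ and has mean $F(C)$. Let
$F_1(C)$ be its average over $O_\alpha(k\log k)$ independent draws, shared by all $C$. We have
$\log|\mathcal C|=O_\alpha(k\log k)$. By Proposition~\ref{prop:hoeff}, with probability at least
$0.9$ we get $|F_1-F|\le\alpha^2\Lambda$ on all of $\mathcal C$, which implies \eqref{eq:star}.
Each draw needs $O_\alpha(k\log k)$ queries.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Lemma~\ref{lem:cand}, \eqref{eq:hat} and \eqref{eq:star} hold together with probability at least
$0.7$. Fix samples for which they hold. (If some $C_i$ is empty, which happens only outside this
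event, the algorithm returns arbitrary centers.)

By the minimax theorem, the value of the game is
$\max_{\mathcal D'}\min_C\E_{C'\sim\mathcal D'}\Gamma(C,C')$. Against a given $\mathcal D'$, draw
$C$ independently from $\mathcal D'$ itself. The terms $F_q(C)$ and $F_q(C')$ then cancel in
expectation. Apply Lemma~\ref{lem:flat} to each $X_i^*$ with $\epsilon=13\alpha$, as
Lemma~\ref{lem:filter} allows. The value is at most
\[
q\beta\sum_in_i\bigl(1+5\sqrt{13\alpha}\bigr)\frac{\OPT_i}{|X_i^*|}
\ \le\ q\beta\,(1+19\sqrt\alpha)\,\OPT .
\]
Now take $C'=(c_1^\circ,\dots,c_k^\circ)$ in \eqref{eq:star}. Since
$f(C')\le(1+4\alpha^2)\OPT$, we obtain
\[
\E_{C\sim\mathcal D}\,\Cost(X,C)\le\bigl(1+q\beta(1+19\sqrt\alpha)+10\alpha^2\bigr)\OPT .
\]

For $q=0$, the distribution $\mathcal D$ is supported on minimizers of the cost over
$\mathcal C$, so the ratio is strong. For $q=2$, the same bound holds for $\E f(C)$. As $f$ is
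convex, it holds at the mean of $\mathcal D$, so the ratio is again strong. In this case $\Gamma$
is a sum of $k$ separate games, each with $O_\alpha(\log k)$ strategies per player. Solving each
by linear programming gives the stated running time. The query bounds are those of
Lemma~\ref{lem:est}.
\end{proof}

\section{Conclusion and Future work}

For small error rates in high dimensions, the distance-query complexity of learning-augmented
$k$-median jumps at the ratios $1+2\alpha$ and $1+\alpha$, to first order in $\alpha$. The
coefficient $2$ is reached in time $\tilde O(kd)$. Lowering it in almost-linear time would give
an almost-linear algorithm for the light bulb problem.

Several questions remain. Our value of $\alpha_0$ is very small, and we do not know the exact
thresholds for general $\alpha<1/2$. Between the two thresholds our algorithm bounds only the
expected cost, so the query complexity of the strong ratio is open there. It is also open whether
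the light bulb problem in Theorem~\ref{thm:bulb} can be replaced by a standard worst-case
problem.

\end{document}
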